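\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Exploration vs.\ Exploitation with Correlated Priors:\\
A Horizon-Free Reduction to Independence\\ and an Asymptotically Exact Gittins Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian sequential decision problems with $k$ unknown click probabilities, such as information filtering and the multi-armed bandit. The exact solutions of these two problems require an independent prior. We show that independence can be manufactured: by collecting some responses and forgetting part of them according to a random rule, the system makes its posterior exactly a product measure. For every smooth positive prior density, this reduces the correlated problem to the independent one at an additive cost that does not depend on the horizon. For a bandit with pairwise interactions $J_{xy}$, it gives an efficient policy within $2\sum_{x<y}|J_{xy}|$ of Bayes-optimal, and no smaller power of this quantity is attainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The same construction shows that a policy optimal for one smooth prior is within a constant of optimal for every other. Finally, we prove that the Gittins index theorem is asymptotically exact for correlated arms: the total expected reward lost by a plug-in Gittins policy, relative to the Bayes-optimal policy, tends to zero as the discount factor tends to one.
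\end{abstract}

\section{Introduction}
We consider a system that repeatedly decides which items to show to a user. Items fall into $k$ categories, and the user clicks on an item from category $x$ with an unknown probability $\theta_x$. In {\it information filtering}, items arrive one at a time and each is forwarded or discarded. In the {\it multi-armed bandit}, the categories compete for a single slot. Either way, the system learns only from what it shows, and must weigh exploration against exploitation.

When the $\theta_x$ are independent under the prior and the user's lifetime is geometric, both problems split into $k$ small dynamic programs. For the bandit this is the index theorem of \citet{GJ74}, and for filtering it is the decomposition of \citet{ZF14}. Real interests are correlated, however. Zhao and Frazier found that their arXiv.org data violate independence, and left the correlated case open. In that case neither solution remains valid, and the state space of the dynamic program is exponential in $k$.

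We measure a policy by its {\it gap}, the total expected reward that it loses relative to the Bayes-optimal policy. Let $T$ be the mean lifetime. For bandits with general smooth correlated priors, the sharpest guarantee we know of is that of \citet{Lai87} and \citet{CL87}. Under regularity conditions, they show that the optimal Bayes regret has order $\log^2T$ and that upper confidence bound rules attain its leading constant. This bounds the gap by $o(\log^2T)$.

In this paper, we show that the system can make the categories independent, at a price that does not depend on $T$. Suppose, for example, that the prior is a product of two Beta distributions, reweighted by $\exp(J\theta_1\theta_2)$ with $J>0$. The system shows a $\mathrm{Poisson}(J)$ number of pairs of items, one from each category. It retains the pairs in which both items were clicked and forgets that the other pairs were ever shown. The likelihood of retaining $z$ pairs is proportional to $\exp(-J\theta_1\theta_2)(\theta_1\theta_2)^z$. This cancels the interaction, so the posterior is a product of Beta distributions, and the index theorem applies. We prove that the resulting policy has gap at most $2J$.

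Theorem~\ref{t:reduction} and Proposition~\ref{p:smooth} extend this construction to every smooth positive prior density, every lifetime distribution, and every decision problem in a broad class in which the categories can be sampled. Theorem~\ref{t:robust} runs it in reverse, and shows that a smooth change of prior costs an optimal policy only a constant. Theorem~\ref{t:vanish} then removes the constant in the bandit problem: a Gittins policy with plug-in priors has gap $O(\log\log T/\sqrt{\log T})$. Theorem~\ref{t:hard} shows that the dependence of our first bound on the strength of the interactions is essentially the best possible for efficient policies.

Correlated bandits have a long history. Exact solutions are known for special priors, such as the two-point priors of \citet{Fel62} and \citet{Kee85}. \citet{PCA07} study dependence within clusters, and \citet{RPF12} give a one-step lookahead heuristic. \citet{RV14} and \citet{Ats23} prove Bayes regret bounds, which grow with the horizon, as do the bounds of \citet{Sim21} on the cost of a misspecified prior. \citet{EFG17} observe numerically that index policies stay competitive under correlation, and our results offer an explanation. The closest work on filtering is \citet{CF16}, who bound the optimal value from above by revealing all other parameters to each single-feature subproblem. This is an information relaxation \citep{BSS10}, and Lemma~\ref{l:lower} adapts their idea. Optimality to within less than the cost of one observation has a precedent in sequential testing \citep{Lor77}.

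Our construction borrows from the simulation literature. Auxiliary variables that cancel the interactions of a Markov random field go back at least to \citet{ES88}, and \citet{ZD19} use Poisson ones. In those works the sampler knows $\theta$. Here $\theta$ is unknown, and the auxiliary variables must be produced from clicks, as in a Bernoulli factory \citep{KO94}. The Poisson coin behind Theorem~\ref{t:robust} is standard \citep{BR05}, and \citet{HNP11} relate the running time of a factory to smoothness in one variable. Conditioning on a few observations is known to give approximate pairwise independence \citep{RT12}. Forgetting gives exact joint independence, which leaves no error to be multiplied by the horizon.

Section~\ref{sec:model} states the model. Section~\ref{sec:solution} gives the reduction and its consequence for changes of prior. Section~\ref{sec:bandit} treats the multi-armed bandit. Appendix~A covers two further families of priors, and Appendix~B contains the proofs.

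\section{Mathematical Model}\label{sec:model}
The vector $\theta\in[0,1]^k$ is drawn from a prior $F$. At step $n=1,2,\ldots$ the system sees a context $X_n$. The contexts are i.i.d.\ and independent of $\theta$. The system chooses an action $U_n$ from a set determined by $X_n$, and then sees feedback whose conditional law, given $\theta$ and the past, depends only on $(X_n,U_n,\theta)$. Contexts, actions and feedback take finitely many values. The expected reward is a bounded measurable function $r(X_n,U_n,\theta)$, scaled so that two actions available in the same context differ in reward by at most $1$.

Our one substantive assumption is that {\it every category can be sampled}. For each $x$ there is a set of contexts, of probability $p_x>0$, in each of which some action produces feedback that includes a $\mathrm{Bernoulli}(\theta_x)$ variable. We call this variable a {\it response} from $x$. By waiting for such a context, the system obtains a fresh response from $x$ in $1/p_x$ steps on average.

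The user stays for $N$ steps, where $N$ has finite mean and is independent of everything else. A policy $\pi$ chooses $U_n$ from the history, the current context and private randomness. We define its actions for all $n$, and count only the first $N$. Put
\[
\Delta_n=\max_u r(X_n,u,\theta)-r(X_n,U_n,\theta)\in[0,1],
\qquad
R(\pi,F)=E^\pi\Big[\sum_{n=1}^N\Delta_n\Big].
\]
We write $R(\pi,\theta)$ for the regret at a fixed $\theta$, so that $R(\pi,F)=\int R(\pi,\theta)F(d\theta)$. Let $R^*(F)=\min_\pi R(\pi,F)$; the minimum is attained by a deterministic policy, by compactness. The gap is
\[
\Gap(\pi,F)=R(\pi,F)-R^*(F).
\]
It equals the optimal expected total reward minus the expected total reward of $\pi$. It is not divided by the horizon.

Two examples will recur. In {\it information filtering}, $X_n$ is the category of the arriving item, $p_x=P(X_n=x)$, and $r(x,u,\theta)=u(\theta_x-c)$ for $u\in\{0,1\}$ and a cost $c\in[0,1]$. A response is seen when $u=1$. We call the case $k=1$ the {\it single-category problem}. In the {\it multi-armed bandit}, there is no context, $U_n\in\{1,\ldots,k\}$, the expected reward is $\theta_{U_n}$, and a response from $U_n$ is seen, so $p_x=1$. The model also covers slates of several items and randomly available arms.

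\section{Solution Method and Structural Results}\label{sec:solution}
Section~\ref{sec:open} bounds the cost of forgetting. Section~\ref{sec:convert} says what to forget, and Section~\ref{sec:smooth} shows that the method applies to all smooth priors. Section~\ref{sec:robust} turns to changes of prior.

\subsection{Bounds from an opening}\label{sec:open}
An {\it opening} is a policy run up to a stopping time $W$, together with a countably valued summary $Z$ computed from the observations and private randomness. Let $F_Z$ be the conditional law of $\theta$ given $Z$ {\it alone}.

\begin{lemma}\label{l:open}
Let $\pi$ run an opening and then start a policy $\pi_Z$, chosen according to $Z$, from an empty history. Then
\[
R(\pi,F)\le E[W]+E[R(\pi_Z,F_Z)].
\]
Moreover, $E[R^*(F_Z)]\le R^*(F)\le E[W]+E[R^*(F_Z)]$.
\end{lemma}

Being told $Z$ for free can only help, and $Z$ can be bought for $E[W]$ steps. The problem with prior $F$ is therefore equivalent, up to $E[W]$, to the problem with prior $F_Z$. We now look for a short opening that makes $F_Z$ a product measure.

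\subsection{Conversion of a correlated prior into an independent one}\label{sec:convert}
A {\it test} $e$ consists of sample sizes $n_{e1},\ldots,n_{ek}$, not all zero, and a function $q_e$ from response vectors to $[0,1]$. To run it, we collect $n_{ex}$ fresh responses from each category $x$, obtaining a vector $y$, and {\it retain} $y$ with probability $q_e(y)$. Its expected duration and its retention probability are
\[
t_e=\sum_x n_{ex}/p_x\ge1,\qquad \phi_e(\theta)=E[q_e(y)\mid\theta].
\]
An {\it expansion} of a function $H$ on $[0,1]^k$ is an identity
\begin{equation}\label{eq:expansion}
H(\theta)=H_0+\sum_e J_e\phi_e(\theta),\qquad J_e\ge0,
\end{equation}
with a constant $H_0$ and countably many tests. Its {\it price} is $B=\sum_eJ_et_e$, which we require to be finite. The expansion defines the following opening.
\begin{enumerate}
\item Independently for each $e$, run test $e$ a $\mathrm{Poisson}(J_e)$ number of times.
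\item Let $Z_{ey}$ count the retained runs of test $e$ with outcome $y$. Keep $Z=(Z_{ey})$ and forget everything else, including how many tests were run.
\end{enumerate}
Let $a_x$ and $b_x$ be the numbers of ones and zeros from category $x$ in the retained runs.

\begin{theorem}\label{t:reduction}
Let $F(d\theta)\propto e^{H(\theta)}\prod_x\nu_x(d\theta_x)$, where the $\nu_x$ are arbitrary probability measures on $[0,1]$ and $H$ has an expansion of price $B$. Then the opening above has $E[W]=B$, and
\begin{equation}\label{eq:product}
F_Z(d\theta)\propto\prod_{x=1}^k\theta_x^{a_x}(1-\theta_x)^{b_x}\,\nu_x(d\theta_x).
\end{equation}
If $\pi$ runs this opening and then $\pi_Z$, we have
$\Gap(\pi,F)\le B+E[\Gap(\pi_Z,F_Z)]$.
In particular, if $\pi_Z$ is optimal for the independent prior \eqref{eq:product}, then $\Gap(\pi,F)\le B$, whatever the lifetime distribution.
\end{theorem}

The system thus behaves as if its prior were $\prod_x\nu_x$ and as if the retained responses were an unbiased sample. These two errors cancel exactly. No inference under the correlated prior is needed.

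The theorem is simplest for pairwise interactions,
\begin{equation}\label{eq:pair}
H(\theta)=\sum_xh_x\theta_x+\sum_{x<y}J_{xy}\theta_x\theta_y .
\end{equation}
For the pair $x,y$ we use a test with weight $|J_{xy}|$ that takes one response from each category. If $J_{xy}>0$, it is retained when both responses are $1$. If $J_{xy}<0$, it is retained unless both are $1$. Linear terms are treated in the same way with one response.

\begin{corollary}\label{c:pair}
In the multi-armed bandit with any geometric lifetime and with $H$ as in \eqref{eq:pair}, this opening followed by the Gittins index policy for \eqref{eq:product} has gap at most
\begin{equation}\label{eq:B}
B=\sum_x|h_x|+2\sum_{x<y}|J_{xy}|.
\end{equation}
\end{corollary}

When the $\nu_x$ are Beta distributions, so are the factors in \eqref{eq:product}, and the usual Beta--Bernoulli indices suffice. The Gittins policy can then be implemented, up to an extra loss $\varepsilon$, in time per step polynomial in $k$, $E[N]$ and $\log(1/\varepsilon)$; see \citet{KV87} on computing and approximating the indices. For filtering, one follows the opening with the threshold policy of \citet{ZF14}, and a response from $x$ is priced at $1/p_x$.

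\subsection{Expansions of smooth functions}\label{sec:smooth}
Let $\|H\|_{C^j}$ be the largest supremum norm on $[0,1]^k$ of a partial derivative of $H$ of order at most $j$.

\begin{proposition}\label{p:smooth}
Every $H\in C^3([0,1]^k)$ has an expansion of price at most $C_k\|H\|_{C^3}\sum_x1/p_x$, where $C_k$ depends only on $k$.
\end{proposition}

The idea is that a polynomial of degree $d$ can be represented by one test with $O(d^2)$ responses per category, while the part of $H$ that requires degree $d$ has size $O(d^{-3})$. Theorem~\ref{t:reduction} therefore applies to every prior with a positive $C^3$ density relative to a product measure.

Some condition on the prior is needed. If $\theta_1=\theta_2$ almost surely and $\theta_1$ has no atoms, the same holds under every $F_Z$, so no opening produces independence.

\subsection{Insensitivity of optimal policies to the prior}\label{sec:robust}
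The same tests can also create an interaction. If we record only whether every run was retained, then this event has likelihood proportional to $e^{H(\theta)}$. This leads to a comparison between gaps under two priors.

\begin{theorem}\label{t:robust}
Let $G$ be any prior, and let $F(d\theta)\propto e^{H(\theta)}G(d\theta)$, where $H$ has an expansion of price $B$. Then for every lifetime distribution and every policy $\pi$,
\[
\Gap(\pi,F)\le e^{B}\big(\Gap(\pi,G)+B\big).
\]
\end{theorem}

The policy $\pi$ is not modified here; the tests appear only in the proof. If $\pi$ were far from optimal for $F$, a system with prior $G$ could improve on it by running the tests and switching policies when its posterior turned out to be $F$.

\begin{corollary}\label{c:universal}
For every prior $F$ with a positive $C^3$ density on $[0,1]^k$, there is a constant $C$, depending only on $F$ and the $p_x$, such that every policy that is optimal for the uniform prior has gap at most $C$ under $F$. In particular, the Gittins policy for independent uniform priors is within $C$ of Bayes-optimal under $F$, for every discount factor.
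\end{corollary}

\section{Results for the Multi-Armed Bandit}\label{sec:bandit}
In this section $k\ge2$ and $P(N\ge n)=\gamma^{n-1}$. We write $T=1/(1-\gamma)$ and $L=\log T$. The vector $\theta_{-x}$ is $\theta$ without coordinate $x$, and $(t,\theta_{-x})$ is $\theta$ with that coordinate replaced by $t$.

\subsection{A Gittins policy with vanishing gap}
When one category is clearly the best, the bandit resembles a filtering problem in which that category's click probability plays the role of the forwarding cost. Three lemmas make this precise. Let $\rho(g,c)$ be the optimal regret in the single-category problem with prior density $g$ and cost $c$.

\begin{lemma}\label{l:single}
If $L\ge1$, then $\rho(g,c)\le T^{-2}+6L^2\sup_{t\le c}g(t)$.
\end{lemma}

The next lemma rearranges the integral formula of \citet{Whi80}.

\begin{lemma}\label{l:whittle}
Let $G$ be a product prior with densities $g_x$. There are independent random variables $\xi_x\in[0,1]$, independent of $\theta\sim G$, such that $E(\xi_x-c)^+\le E(\theta_x-c)^+$ for all $c$ and
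\[
R^*(G)=\sum_{x=1}^kE[\rho(g_x,M_x)],\qquad
M_x=\max(\theta_1,\ldots,\theta_{x-1},\xi_{x+1},\ldots,\xi_k).
\]
\end{lemma}

For correlated priors we have a lower bound of a similar form. For $x\ge2$, let $I_x$ be the indicator that $\theta_y<\theta_1$ for all $y\notin\{1,x\}$. It is a function of $\theta_{-x}$.

\begin{lemma}\label{l:lower}
If $F$ has a positive density, with conditional densities $f(\cdot\mid\theta_{-x})$, then
\[
R^*(F)\ge\underline R(F):=\sum_{x=2}^kE_F\big[I_x\,\rho\big(f(\cdot\mid\theta_{-x}),\theta_1\big)\big].
\]
\end{lemma}

Now let $F$ have density $e^H$ on $[0,1]^k$. The {\it plug-in Gittins policy} $\hat\pi$ first shows each category $\ell=\lfloor L/(10\log L)\rfloor$ times, and computes the click rates $\hat\theta_x$. It then follows the Gittins policy for the independent priors
\begin{equation}\label{eq:plugin}
g_x(t)\propto e^{H(t,\hat\theta_{-x})}\,t^{\ell\hat\theta_x}(1-t)^{\ell(1-\hat\theta_x)},\qquad x=1,\ldots,k.
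\end{equation}

\begin{theorem}\label{t:vanish}
If $H\in C^4([0,1]^k)$, there is a constant $C$, depending only on $k$ and $H$, such that for all sufficiently large $T$,
\[
\Gap(\hat\pi,F)\le C\,\frac{\log\log T}{\sqrt{\log T}} .
\]
\end{theorem}

The optimal policy collects on the order of $T$ clicks, and its dynamic program couples all $k$ categories. The theorem says that single-category computations match it to within a vanishing fraction of one click.

The proof separates three effects. The initial samples are almost free, because the optimal policy would have taken them anyway. If they leave the top two categories nearly tied, the regret still to come is large and hard to evaluate. This event is rare, however, and on it Theorem~\ref{t:robust} bounds the gap by a constant. If there is a clear leader, Lemmas~\ref{l:whittle} and~\ref{l:lower} nearly agree for the plug-in prior. The Gittins policy must then be nearly optimal in each of the single-category problems of Lemma~\ref{l:lower}, and Theorem~\ref{t:robust} carries this over to the true conditional priors.

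\subsection{Tightness of the price}
Theorem~\ref{t:vanish} holds the prior fixed as $T$ grows. For guarantees that hold over all priors and lifetimes, the exponent of $B$ in Corollary~\ref{c:pair} cannot be lowered by an efficient policy. This is so even when each $\nu_x$ is uniform on $\{0,1\}$, in which case the independent problem is trivial.

\begin{theorem}\label{t:hard}
Fix $C>0$ and $\varepsilon\in(0,1)$. Consider bandits with integer $T$, with each $\nu_x$ uniform on $\{0,1\}$, and with $H$ of the form \eqref{eq:pair} with integer coefficients. Let $B$ be as in \eqref{eq:B}. Suppose that a randomized algorithm chooses its $n$th action in time polynomial in $k$, $B$, $T$ and $n$, and has gap at most $C(B+k)^{1-\varepsilon}$ on every such instance. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\section{Conclusion}
We showed that a smooth correlated prior can be exchanged for an independent one at a horizon-free price, so that methods built for independent categories carry over with a bounded additive loss. In the bandit, the loss can be made to vanish as the lifetime grows. The bound of Corollary~\ref{c:pair} is explicit, whereas the constants in Corollary~\ref{c:universal} and Theorem~\ref{t:vanish} may grow quickly with $k$, and we do not know the best rate in Theorem~\ref{t:vanish}. Singular priors, and lifetimes that depend on $\theta$, lie outside our results.

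\section*{Appendix A. Openings for two further families of priors}
\paragraph{Mixtures of user types.}
Let $F$ be a finite mixture of products of Beta distributions with integer parameters. Its density, which may vanish on the boundary, is $f=\sum_zf_z$ with $f_z(\theta)=K_z\prod_x\theta_x^{a_{zx}}(1-\theta_x)^{b_{zx}}$. Put $K=\sum_zK_z$. We use the Bernoulli race of \citet{DHKN17}. In each round, pick $z$ with probability $K_z/K$ and collect $a_{zx}+b_{zx}$ responses from each $x$. Stop and output $Z=z$ if, for every $x$, they consist of $a_{zx}$ ones followed by $b_{zx}$ zeros.

Then $P(Z=z\mid\theta)=f_z(\theta)/f(\theta)$, so $F_Z$ is the product measure with density proportional to $f_Z$. The expected number of rounds is $\int(K/f)f\,d\theta=K$. By Wald's identity and Lemma~\ref{l:open}, acting optimally for $F_Z$ gives a gap of at most $\sum_zK_z\sum_x(a_{zx}+b_{zx})/p_x$.

\paragraph{Correlated normal beliefs.}
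Consider a discounted bandit with $\mathcal N(\theta_x,1)$ rewards and a normal prior with precision matrix $\Lambda$. Define $A$ by $A_{xy}=-\Lambda_{xy}$ for $x\ne y$ and $A_{xx}=\sum_{y\ne x}|\Lambda_{xy}|$. Let $n_x=\lfloor2A_{xx}\rfloor+1$ and $D=\mathrm{diag}(n_x)$. Diagonal dominance gives $0\preceq A\preceq D$, and hence $A-AD^{-1}A\succeq0$. Sample each arm $n_x$ times, let $\bar Y$ be the vector of sample means, and keep only
\[
Z=A\bar Y+\zeta,\qquad \zeta\sim\mathcal N(0,A-AD^{-1}A)\ \text{independent}.
\]
Given $\theta$, we have $Z\sim\mathcal N(A\theta,A)$, with likelihood proportional to $\exp(Z^\top\theta-\theta^\top A\theta/2)$. The posterior precision $\Lambda+A$ is diagonal. The proof of Lemma~\ref{l:open} applies with the regret of the opening in place of $W$. So the Gittins policy for $F_Z$ gives a gap of at most $\sum_xn_xE[\max_y\theta_y-\theta_x]$, for every discount factor.

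\section*{Appendix B. Mathematical Proofs}
\subsection*{Proof of Lemma~\ref{l:open}}
Let $S_n=P(N\ge n)$, so that $R(\pi,F)=E\sum_nS_n\Delta_n$. We may assume $E[W]<\infty$ for the upper bounds. Since $S_n$ is nonincreasing and $0\le\Delta_n\le1$,
\[
\sum_{n\ge1}S_n\Delta_n\le W+\sum_{j\ge1}S_j\Delta_{W+j}.
\]
Given $\theta$ and the whole opening, steps $W+1,W+2,\ldots$ are distributed as a run of $\pi_Z$ at $\theta$. The last sum therefore has conditional expectation $R(\pi_Z,\theta)$, whose expectation given $Z$ is $R(\pi_Z,F_Z)$. This proves the first claim. Choosing each $\pi_z$ optimal gives $R^*(F)\le E[W]+E[R^*(F_Z)]$.

Finally, $F=E[F_Z]$. So every fixed policy $\pi'$ satisfies $R(\pi',F)=E[R(\pi',F_Z)]\ge E[R^*(F_Z)]$.

\subsection*{Proof of Theorem~\ref{t:reduction} and Corollary~\ref{c:pair}}
The number of runs is finite almost surely because $\sum_eJ_e\le B$, and $E[W]=\sum_eJ_et_e=B$. Let $P_\theta(y)$ be the probability of the response vector $y$ in a given test. By Poisson thinning, the $Z_{ey}$ are conditionally independent given $\theta$, and Poisson with means $J_eq_e(y)P_\theta(y)$. By \eqref{eq:expansion}, these means sum to $H(\theta)-H_0$. Hence, for every finitely supported $z$,
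\[
P(Z=z\mid\theta)=e^{H_0-H(\theta)}\prod_{e,y}\frac{\big(J_eq_e(y)P_\theta(y)\big)^{z_{ey}}}{z_{ey}!}
=\kappa(z)\,e^{-H(\theta)}\prod_x\theta_x^{a_x}(1-\theta_x)^{b_x},
\]
where $\kappa(z)$ does not depend on $\theta$. Multiplying by $F(d\theta)$ gives \eqref{eq:product}. By Lemma~\ref{l:open},
\[
R(\pi,F)-R^*(F)\le B+E[R(\pi_Z,F_Z)]-E[R^*(F_Z)],
\]
which is the bound on the gap.

For the corollary, the retention probabilities of the tests are $\theta_x\theta_y$, $1-\theta_x\theta_y$, $\theta_x$ or $1-\theta_x$, according to the term and its sign. They give an expansion of \eqref{eq:pair} with price \eqref{eq:B}. The Gittins policy is optimal for any product prior \citep{GJ74}.

\subsection*{Proof of Proposition~\ref{p:smooth}}
Write $\|\cdot\|$ for the supremum norm. We treat polynomials first.

\paragraph{Part 1: one variable.}
Let $P$ have degree at most $d$, and put $w(t)=t(1-t)$. With $t=(1-\cos s)/2$, the function $P(t)$ is a trigonometric polynomial in $s$ of degree at most $d$. Its second derivative in $s$ is $w(t)P''(t)+(\tfrac12-t)P'(t)$, and Bernstein's inequality bounds this in absolute value by $d^2\|P\|$. Markov's inequality on $[0,1]$ gives $\|P'\|\le2d^2\|P\|$. Thus $\|wP''\|\le2d^2\|P\|$.

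For $t\in(0,1)$ and $u,\lambda\in[0,1]$, concavity gives $w(t+\lambda(u-t))\ge(1-\lambda)w(t)$. Taylor's formula then yields
\[
|P(u)-P(t)-P'(t)(u-t)|
\le(u-t)^2\!\int_0^1\!(1-\lambda)|P''(t+\lambda(u-t))|\,d\lambda
\le\frac{2d^2\|P\|(u-t)^2}{w(t)}.
\]
Let $\mathcal B_nP(t)=E[P(\mathrm{Binomial}(n,t)/n)]$ be the Bernstein operator. The argument of $P$ here has mean $t$ and variance $w(t)/n$, so $\|\mathcal B_nP-P\|\le2d^2\|P\|/n$.

\paragraph{Part 2: several variables.}
Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in each variable, and let $n=4kd^2$. Applying $\mathcal B_n$ in one variable maps $\mathcal P_d$ into itself and does not increase the norm. The composition $\mathcal B$ of these $k$ operators therefore satisfies $\|\mathcal B-\mathrm{Id}\|\le2kd^2/n=1/2$ on $\mathcal P_d$. So every nonzero $P\in\mathcal P_d$ equals $\mathcal BQ$ for some $Q$ with $\|Q\|\le2\|P\|$.

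Consider the test that takes $n$ responses from each category, forms the vector $\bar y$ of sample means, and is retained with probability $\frac12+Q(\bar y)/(4\|P\|)$. Its retention probability $\phi$ satisfies $P=-2\|P\|+4\|P\|\phi$. This is an expansion of $P$ with price $16kd^2\|P\|\sum_x1/p_x$.

\paragraph{Part 3: smooth functions.}
By Jackson's theorem on the cube \citep[Chapter~5]{Tim63}, there are $P_j\in\mathcal P_{2^j}$ with $\|H-P_j\|\le C_k'8^{-j}\|H\|_{C^3}$ for $j\ge0$. Write $H=P_0+\sum_{j\ge1}(P_j-P_{j-1})$ and expand each nonzero term by Part~2. The constant terms are summable. The $j$th price is at most $C_k''4^j8^{-j}\|H\|_{C^3}\sum_x1/p_x$, and summing over $j$ proves the claim.

\subsection*{Proof of Theorem~\ref{t:robust} and Corollary~\ref{c:universal}}
Draw $\theta$ from $G$ and run the tests of the expansion. Let $Z'=1$ if every run is retained, and $Z'=0$ otherwise. Given $\theta$, the number of runs that are not retained is Poisson with mean $\sum_eJ_e(1-\phi_e(\theta))\le B$. Thus $P(Z'=1\mid\theta)$ is proportional to $e^{H(\theta)}$ and is at least $e^{-B}$. In particular, the posterior $G_{Z'}$ equals $F$ when $Z'=1$.

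Gaps are nonnegative, and $E[R(\pi,G_{Z'})]=R(\pi,G)$. Hence, by Lemma~\ref{l:open},
\[
e^{-B}\,\Gap(\pi,F)\le E[\Gap(\pi,G_{Z'})]=R(\pi,G)-E[R^*(G_{Z'})]\le\Gap(\pi,G)+B.
\]
For the corollary, take $G$ uniform and apply Proposition~\ref{p:smooth} to the log-density of $F$.

\subsection*{Proof of Lemma~\ref{l:single}}
Let $\bar Y_j$ be the mean of the first $j$ responses, and let $\tau$ be the first $j\ge1$ with $\bar Y_j<c-\sqrt{2L/j}$. Forward the first $\tau$ items and discard the rest. Let $t$ be the true click probability.

If $t\ge c$, Hoeffding's inequality gives $P(\tau=j)\le T^{-4}$. The regret is then at most $T\,E[\gamma^\tau]\le T^{-2}$.

If $t=c-u$ with $u>0$, then $P(\tau>j)\le e^{-ju^2/2}$ for $j\ge8L/u^2$. So $E[\tau]\le8L/u^2+1+2/u^2\le11L/u^2$, and the regret is at most $\min(Tu,11L/u)$. Splitting at $u=T^{-1/2}$, the integral of this bound over $(0,1)$ is at most $\frac12+\frac{11}2L^2\le6L^2$. Averaging over $g$ completes the proof.

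\subsection*{Proof of Lemma~\ref{l:whittle}}
For real $c$, let $v_x(c)=\sup_{\tau\ge0}E\sum_{n=1}^\tau\gamma^{n-1}(\theta_x-c)$, where $\tau$ ranges over stopping times of the responses from $x$. This is the optimal value of the single-category problem, because under a geometric lifetime it is optimal never to resume forwarding \citep[Remark~3]{ZF14}. The formula of \citet{Whi80}, with retirement reward zero, states that the optimal value of the bandit with independent arms is
\begin{equation}\label{eq:whittle}
T\int_0^1\Big[1-\prod_x\big(1+v_x'(c)/T\big)\Big]dc .
\end{equation}

The function $v_x$ is convex, has slope $-T$ for $c<0$, and vanishes for $c\ge1$. Taking right derivatives, $1+v_x'/T$ is therefore the distribution function of a variable $\xi_x\in[0,1]$, and $v_x(c)=T\,E(\xi_x-c)^+$. It follows that
\[
T\big[E(\theta_x-c)^+-E(\xi_x-c)^+\big]=\rho(g_x,c)\ge0\qquad\text{for }c\in[0,1],
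\]
and the left side is zero for other $c$. With the $\xi_x$ independent, \eqref{eq:whittle} equals $T\,E\max_x\xi_x$. So $R^*(G)=T(E\max_x\theta_x-E\max_x\xi_x)$. Now replace $\xi_x$ by $\theta_x$ for $x=1,\ldots,k$ in turn. The $x$th replacement contributes
\[
T\,E\big[(\theta_x-M_x)^+-(\xi_x-M_x)^+\big]=E[\rho(g_x,M_x)],
\]
because $M_x$ is independent of $\theta_x$ and $\xi_x$.

\subsection*{Proof of Lemma~\ref{l:lower}}
For every $\theta$ and every category $u$,
\begin{equation}\label{eq:pointwise}
\max_y\theta_y-\theta_u\ge\sum_{x=2}^kI_x\Big[(\theta_1-\theta_x)^+\ind{u=x}+(\theta_x-\theta_1)^+\ind{u\ne x}\Big].
\end{equation}
To check this, count the $x\ge2$ with $\theta_x\ge\theta_1$. If there are none, the two sides are equal. If there is exactly one, the right side is $(\theta_x-\theta_1)\ind{u\ne x}\le\theta_x-\theta_u$. If there are more, the right side is zero.

Fix a bandit policy $\pi$. For $x\ge2$ and a given $\theta_{-x}$, define a single-category policy as follows. It simulates $\pi$, generates the responses of the other categories privately from $\theta_{-x}$, and forwards exactly when $\pi$ chooses $x$. With cost $c=\theta_1$, its regret at step $n$ is the $x$th bracket in \eqref{eq:pointwise} with $u=U_n$. Let $\Gamma_x^F(\theta_{-x})\ge0$ be its gap under the prior $f(\cdot\mid\theta_{-x})$.

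Let $s(\theta)\ge0$ be the expected discounted sum, under $\pi$ at $\theta$, of the difference between the two sides of \eqref{eq:pointwise}. Summing over steps and averaging over $F$ gives
\begin{equation}\label{eq:slack}
R(\pi,F)-\underline R(F)=E_F[s(\theta)]+\sum_{x=2}^kE_F\big[I_x\Gamma_x^F(\theta_{-x})\big]\ge0 .
\end{equation}
This proves the lemma. We note for later use that, for fixed $\pi$, neither $s$ nor the single-category policies depend on $F$.

\subsection*{Proof of Theorem~\ref{t:vanish}}
Throughout, $T$ is large, and $C$ denotes constants that depend only on $k$ and $H$. Let $\hat F$ be the true posterior after the first $k\ell$ steps. Let $G$ be the product of the densities \eqref{eq:plugin}, and $\pi_G$ its Gittins policy.

\paragraph{Part 1: the initial samples cost at most $C/L$.}
By Lemmas~\ref{l:single} and~\ref{l:whittle}, the optimal regret under the uniform prior is at most $CL^2$. Since $F$ has a bounded density, $R^*(F)\le CL^2$ as well.

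Let $\pi^*$ be a deterministic optimal policy for $F$. Put $n_0=\lceil\sqrt T\rceil$ and $\eta=L^{-2}$. Let $A_x$ be the event that $\pi^*$ chooses $x$ fewer than $\ell$ times in the first $n_0$ steps. Take any $\theta$ with $\max_{y\ne x}\theta_y\le1-2\eta$, and any $t\in[1-\eta,1-\eta/2]$. On a history in $A_x$, the responses from $x$ have likelihood at least $(\eta/2)^\ell$ under $t$, and at most $1$ under $\theta_x$. Hence
\[
P_{(t,\theta_{-x})}(A_x)\ge(\eta/2)^\ell P_\theta(A_x).
\]
At $(t,\theta_{-x})$, the discounted regret on $A_x$ is at least $\eta(n_0-\ell)\gamma^{n_0}\ge\eta\sqrt T/2$. We integrate over $t$ and $\theta$, using that the density of $F$ is bounded above and below, and obtain
\[
(\eta/2)^{\ell+2}\sqrt T\;P\Big(A_x,\ \max_{y\ne x}\theta_y\le1-2\eta\Big)\le CR^*(F)\le CL^2 .
\]
By the choice of $\ell$, $(2/\eta)^{\ell+2}=T^{1/5+o(1)}$. Also $P(\max_y\theta_y>1-2\eta)\le C\eta$. Therefore $P(A_x)\le CL^{-2}$.

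Couple policies so that the $j$th response from each category is the same for all of them. Let $\pi'$ take the same first $k\ell$ steps as $\hat\pi$. It then follows the sequence of choices of $\pi^*$, skipping the first $\ell$ choices of each category, whose responses it already has. A choice that is not skipped is made no earlier than under $\pi^*$, so its discounted regret is no larger. The discounted regret of the first $k\ell$ steps exceeds that of the skipped choices by at most $\ell\sum_x(\mathbf 1_{A_x}+1-\gamma^{n_0})$. Since $1-\gamma^{n_0}\le n_0/T$, we get $\Gap(\pi',F)\le C/L$.

After step $k\ell$, the conditional regret of $\pi'$ is at least $\gamma^{k\ell}R^*(\hat F)$, and that of $\hat\pi$ is $\gamma^{k\ell}R(\pi_G,\hat F)$. Thus
\begin{equation}\label{eq:part1}
\Gap(\hat\pi,F)\le C/L+E\big[\Gap(\pi_G,\hat F)\big].
\end{equation}

\paragraph{Part 2: samples without a clear leader.}
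The density of $\hat F$ relative to $G$ is proportional to
\[
\exp\Big(H(\theta)-\sum_xH(\theta_x,\hat\theta_{-x})\Big),
\]
and the exponent has $C^3$ norm at most $C$. By Proposition~\ref{p:smooth}, Theorem~\ref{t:robust} and the optimality of $\pi_G$ for $G$, we have for every sample
\begin{equation}\label{eq:dominate}
\hat F\le CG\quad\text{as measures},\qquad\Gap(\pi_G,\hat F)\le C .
\end{equation}

Put $\delta=2\sqrt{(\log L)/\ell}$, so that $e^{-2\ell\delta^2}=L^{-8}$ and $1/L\le\delta\le C(\log L)/\sqrt L$. Say that the sample has a {\it clear leader} if one $\hat\theta_x$ exceeds all the others by at least $4\delta$. If it has none, then either $|\hat\theta_x-\theta_x|>\delta$ for some $x$, or two coordinates of $\theta$ are within $6\delta$ of each other. These events have probability at most $2kL^{-8}$ and $C\delta$. By \eqref{eq:dominate}, samples without a clear leader contribute at most $C\delta$ to \eqref{eq:part1}.

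It remains to show that $\Gap(\pi_G,\hat F)\le C\delta$ for each sample with a clear leader. Fix such a sample, and relabel the categories so that the leader is category $1$.

\paragraph{Part 3: the lower bound is nearly tight for $G$.}
Up to a factor $C$, the density $g_x(t)$ is bounded by the Beta density $(\ell+1)P(\mathrm{Binomial}(\ell,t)=\ell\hat\theta_x)$. By Hoeffding's inequality, $g_x(t)\le CL\exp(-2\ell(t-\hat\theta_x)^2)$. So
\begin{equation}\label{eq:tails}
g_x\le CL\ \text{ everywhere},\qquad g_x(t)\le CL^{-7}\ \text{ when }|t-\hat\theta_x|\ge\delta .
\end{equation}
Lemma~\ref{l:single} now gives $\rho(g_x,c)\le CL^3$ for all $x$ and $c$, and $\rho(g_1,c)\le CL^{-5}$ for $c\le\hat\theta_1-\delta$.

Let $\theta\sim G$, and let $\xi$ be as in Lemma~\ref{l:whittle}. By Markov's inequality and \eqref{eq:tails},
\[
P(\xi_x>\hat\theta_x+2\delta)\le\delta^{-1}E(\xi_x-\hat\theta_x-\delta)^+\le\delta^{-1}E(\theta_x-\hat\theta_x-\delta)^+\le CL^{-6}.
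\]
So with probability at least $1-CL^{-6}$, we have $|\theta_x-\hat\theta_x|\le\delta$ and $\xi_x\le\hat\theta_x+2\delta$ for all $x$. On this event $M_1\le\hat\theta_1-2\delta$, while $M_x=\theta_1$ and $I_x=1$ for all $x\ge2$. Lemma~\ref{l:whittle} therefore yields
\[
R(\pi_G,G)=R^*(G)\le\underline R(G)+CL^{-5}+CL^3\cdot L^{-6}.
\]
Applying the identity \eqref{eq:slack} to the policy $\pi_G$ and the prior $G$, we conclude that
\begin{equation}\label{eq:small}
E_G[s(\theta)]+\sum_{x=2}^kE_G\big[I_x\Gamma_x^G(\theta_{-x})\big]\le CL^{-3}.
\end{equation}

\paragraph{Part 4: transfer to the true posterior.}
Under $\hat F$, the conditional density of $\theta_x$ given $\theta_{-x}$ is proportional to $e^{\psi(t)}g_x(t)$, where
$\psi(t)=H(t,\theta_{-x})-H(t,\hat\theta_{-x})$.
Since $H\in C^4$, we have $\|\psi\|_{C^3}\le C\|\theta_{-x}-\hat\theta_{-x}\|_\infty$. The quantities $\Gamma_x^{\hat F}(\theta_{-x})$ and $\Gamma_x^G(\theta_{-x})$ are gaps of the same policy, in the same single-category problem, under these two priors. Proposition~\ref{p:smooth} and Theorem~\ref{t:robust}, applied to that problem, give
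\[
\Gamma_x^{\hat F}(\theta_{-x})\le C\,\Gamma_x^G(\theta_{-x})+C\|\theta_{-x}-\hat\theta_{-x}\|_\infty .
\]
Now use Lemma~\ref{l:lower} and \eqref{eq:slack} for $\hat F$. All terms are nonnegative and $\hat F\le CG$, so
\begin{align*}
\Gap(\pi_G,\hat F)&\le E_{\hat F}[s(\theta)]+\sum_{x=2}^kE_{\hat F}\big[I_x\Gamma_x^{\hat F}(\theta_{-x})\big]\\
&\le C\Big(E_G[s(\theta)]+\sum_{x=2}^kE_G\big[I_x\Gamma_x^G(\theta_{-x})\big]+E_G\|\theta-\hat\theta\|_\infty\Big).
\end{align*}
By \eqref{eq:small} and \eqref{eq:tails}, this is at most $C\delta$. Together with Part~2 and \eqref{eq:part1}, it gives $\Gap(\hat\pi,F)\le C\delta\le C(\log L)/\sqrt L$.

\subsection*{Proof of Theorem~\ref{t:hard}}
We use the algorithm to find a satisfying assignment of a satisfiable 3-CNF formula of length $m$, where $m$ is large. Let $T=m^d$, for a constant integer $d$ chosen below.

\paragraph{Part 1: a block of categories for each partial assignment.}
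Given a partial assignment, the standard reduction produces a graph on $v=O(m)$ vertices and a positive integer $j=O(m)$. The assignment extends to a satisfying one if and only if the independence number $\alpha$ of the graph is at least $j$. In that case we call the assignment, and its block, {\it good}. The block has categories $0,1,\ldots,v$ and interaction $KQ$, where
\[
Q(\theta)=(1-2j)\theta_0+\sum_{i=1}^v(3\theta_0-1)\theta_i-2\sum_{\text{edges }\{i,i'\}}\theta_i\theta_{i'},\qquad\theta\in\{0,1\}^{v+1}.
\]
When $\theta_0=0$, we have $Q=0$ at the origin and $Q\le-1$ elsewhere. When $\theta_0=1$, the maximum of $Q$ is $2(\alpha-j)+1$, because the size of a vertex set minus the number of its edges has maximum $\alpha$. So with probability at least $1-2^{v+1}e^{-K}$, a good block has $\theta_0=1$ and any other block has $\theta=0$. Call these outcomes {\it typical}.

\paragraph{Part 2: shortening a list.}
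Suppose that we have at most $4Tm$ partial assignments, at least one of them good. Form the bandit with one independent block for each. Choose an integer $K=O(m+\log T)$ so that all blocks are typical with probability at least $0.99$. Then $B+k\le Tm^{O(1)}\log T$, with an exponent that does not depend on $d$. We fix $d$ so large that $C(B+k)^{1-\varepsilon}\le T/10$. Always choosing category $0$ of a good block earns at least $0.99T$, so the algorithm earns at least $0.89T$.

Simulate the algorithm for $2T$ steps, answering every choice with the response $0$. Let $q$ be the probability that it visits a good block. Suppose that it does not, and that all blocks are typical. Then a real run with the same private randomness makes the same choices and earns nothing in those steps. Later steps contribute at most $T\gamma^{2T}\le e^{-2}T$. Hence $0.89\le q+0.01+e^{-2}$, and so $q\ge1/2$.

Repeat the simulation $m$ times, and keep the assignments whose blocks were visited. At most $2Tm$ remain, and with probability at least $1-2^{-m}$ one of them is good.

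\paragraph{Part 3: the search.}
Start from the empty assignment. For each variable in turn, extend every assignment on the list in both ways, and shorten the list by Part~2. With probability at least $1-m2^{-m}$, the final list contains a satisfying assignment. The procedure runs in polynomial time. It accepts only after verifying an assignment, so it never accepts an unsatisfiable formula. Thus 3-SAT is in $\mathrm{RP}$.

\begin{thebibliography}{99}
\bibitem[Atsidakou et~al.(2023)]{Ats23} Atsidakou, A., B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. 2023. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
\bibitem[Beskos and Roberts(2005)]{BR05} Beskos, A., G. O. Roberts. 2005. Exact simulation of diffusions. {\it Ann. Appl. Probab.} 15, 2422--2444.
\bibitem[Brown et~al.(2010)]{BSS10} Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. {\it Oper. Res.} 58, 785--801.
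\bibitem[Chang and Lai(1987)]{CL87} Chang, F., T. L. Lai. 1987. Optimal stopping and dynamic allocation. {\it Adv. Appl. Probab.} 19, 829--853.
\bibitem[Chen and Frazier(2016)]{CF16} Chen, B., P. I. Frazier. 2016. The Bayesian linear information filtering problem. arXiv:1605.09088.
\bibitem[Dughmi et~al.(2017)]{DHKN17} Dughmi, S., J. D. Hartline, R. Kleinberg, R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. {\it Proc. STOC}.
\bibitem[Edwards et~al.(2017)]{EFG17} Edwards, J., P. Fearnhead, K. Glazebrook. 2017. On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. {\it Probab. Engrg. Inform. Sci.} 31, 239--263.
\bibitem[Edwards and Sokal(1988)]{ES88} Edwards, R. G., A. D. Sokal. 1988. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. {\it Phys. Rev. D} 38, 2009--2012.
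\bibitem[Feldman(1962)]{Fel62} Feldman, D. 1962. Contributions to the ``two-armed bandit'' problem. {\it Ann. Math. Statist.} 33, 847--856.
\bibitem[Gittins and Jones(1974)]{GJ74} Gittins, J. C., D. M. Jones. 1974. A dynamic allocation index for the sequential design of experiments. {\it Progress in Statistics}. North-Holland, 241--266.
\bibitem[Holtz et~al.(2011)]{HNP11} Holtz, O., F. Nazarov, Y. Peres. 2011. New coins from old, smoothly. {\it Constr. Approx.} 33, 331--363.
\bibitem[Katehakis and Veinott(1987)]{KV87} Katehakis, M. N., A. F. Veinott. 1987. The multi-armed bandit problem: decomposition and computation. {\it Math. Oper. Res.} 12, 262--268.
\bibitem[Keane and O'Brien(1994)]{KO94} Keane, M. S., G. L. O'Brien. 1994. A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4, 213--219.
\bibitem[Keener(1985)]{Kee85} Keener, R. 1985. Further contributions to the ``two-armed bandit'' problem. {\it Ann. Statist.} 13, 418--422.
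\bibitem[Lai(1987)]{Lai87} Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. {\it Ann. Statist.} 15, 1091--1114.
\bibitem[Lorden(1977)]{Lor77} Lorden, G. 1977. Nearly-optimal sequential tests for finitely many parameter values. {\it Ann. Statist.} 5, 1--21.
\bibitem[Pandey et~al.(2007)]{PCA07} Pandey, S., D. Chakrabarti, D. Agarwal. 2007. Multi-armed bandit problems with dependent arms. {\it Proc. ICML}.
\bibitem[Raghavendra and Tan(2012)]{RT12} Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. {\it Proc. SODA}.
\bibitem[Russo and Van~Roy(2014)]{RV14} Russo, D., B. Van Roy. 2014. Learning to optimize via posterior sampling. {\it Math. Oper. Res.} 39, 1221--1243.
\bibitem[Ryzhov et~al.(2012)]{RPF12} Ryzhov, I. O., W. B. Powell, P. I. Frazier. 2012. The knowledge gradient algorithm for a general class of online learning problems. {\it Oper. Res.} 60, 180--195.
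\bibitem[Simchowitz et~al.(2021)]{Sim21} Simchowitz, M., C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dud\'ik, R. E. Schapire. 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.
\bibitem[Timan(1963)]{Tim63} Timan, A. F. 1963. {\it Theory of Approximation of Functions of a Real Variable}. Pergamon.
\bibitem[Whittle(1980)]{Whi80} Whittle, P. 1980. Multi-armed bandits and the Gittins index. {\it J. Roy. Statist. Soc. B} 42, 143--149.
\bibitem[Zhang and De~Sa(2019)]{ZD19} Zhang, R., C. De Sa. 2019. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. {\it Proc. NeurIPS}.
\bibitem[Zhao and Frazier(2014)]{ZF14} Zhao, X., P. I. Frazier. 2014. Exploration vs.\ exploitation in the information filtering problem. arXiv:1407.8186.
\end{thebibliography}
\end{document}
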